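# Provable Learning of Sparsely Activated ReLU Networks in Superposition under Any Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLP blocks of a transformer have more neurons than output coordinates, and few neurons fire on any one input. With a scalar output, such networks are known to be hard to learn under general input distributions. We show that vector outputs change this. Consider a residual ReLU network of depth $L$ and any width, whose total activation is at most $r$ and whose neurons write unit vectors of coherence $\mu$. We give an algorithm, polynomial in the size of the network and $1/\mu$, that learns it to error $O(r^2\mu^{\gamma_L})$ under **every** input distribution, where $\gamma_L=2^{-O(L)}$. Under the Learning with Errors assumption, no polynomial-time algorithm has an exponent above $2^{-L}$. The optimal exponent is therefore $2^{-\Theta(L)}$. For integer activations and $\mu r^2<1/2$, any accuracy can be reached. The proof adapts the thresholded decoding that Li and Liang developed for non-negative matrix factorization.

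## 1 Introduction

An MLP block computes $\sum_{i=1}^m h_ia_i$, where $h_i\ge0$ is the activation of neuron $i$ and $a_i\in\mathbb R^n$ is its *value vector*. In trained transformers the activations are sparse (Li et al., 2023). There are also more neurons than dimensions, so the value vectors share the output space in *superposition* (Elhage et al., 2022).

Awasthi et al. (2024) began the study of whether sparse activations make learning easier. For one hidden layer and a scalar output, they gave a quasi-polynomial algorithm under the uniform distribution. They also proved hardness under general distributions, even with one active neuron. The blocks that motivate their model output vectors, however. The known polynomial-time algorithms that exploit vector outputs need $n\ge m$ and Gaussian or symmetric inputs (Bakshi et al., 2019; Ge et al., 2019). To our knowledge, the following question has been open even for one hidden layer.

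*Can sparsely activated networks with many more neurons than outputs be learned in polynomial time under arbitrary input distributions?*

We answer it for incoherent value vectors at every fixed depth, with an algorithm and a lower bound of the same form.

### 1.1 Contributions

**1.1.1 Arbitrary inputs and correlations.** Our algorithm TED (Thresholded Encoding and Descent) needs only norm bounds on the support of the distribution. Neurons may always fire together, and their firing rates may be arbitrary. There is no margin, condition number or warm start.

**1.1.2 Many more neurons than outputs.** Random value vectors have $\mu=O(\sqrt{\log m/n})$. For these, error $\epsilon$ is reached as soon as $n\ge \mathrm{poly}_L(r/\epsilon)\log m$.

**1.1.3 The price of depth.** The degree of the polynomial running time does not depend on $L$. The exponent of the error decays exponentially in $L$, and we prove that it must.

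**1.1.4 Thresholding without recovery.** Li and Liang (2017) recover a feature matrix from non-negative combinations with strongly correlated weights. Their key idea is that thresholding removes the cross-talk in a linear decoder. Entries below the threshold cost little against an $\ell_1$-bounded vector, and few entries lie above it. They work in stages and lower the threshold as the error falls. We use this idea where the features need not be identifiable, to show that the hidden activations are nearly *linear* in a code computed from the label.

**1.1.5 Robustness to noise.** The guarantee survives bounded label noise that may depend on the input.

## 2 Related Work

**Distribution-free learning.** Kernel methods learn norm-bounded ReLU networks of constant depth under any distribution, in time exponential in $1/\epsilon$ (Goel et al., 2017). They also cover scalar outputs, which we do not. At fixed depth, our running time is polynomial in all parameters.

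**Structured inputs.** Bakshi et al. (2019) and Ge et al. (2019) use the fact that a full-rank output layer makes each hidden unit a linear function of the label. This fails when $m>n$. Recent fully polynomial algorithms handle positive sums of ReLUs under Gaussian inputs (Diakonikolas et al., 2026; Zheng, 2026). Liu (2025) extracts features in superposition using queries.

**Sparse coding.** Li and Liang (2017) need linearly independent features, a warm start and a bound on pairwise correlations. Bhaskara and Tai (2019) obtain approximate sparse codes without identifiability, by greedily using residuals as atoms. Our Lemma 2 is a distributional version of their argument with decreasing thresholds. Hazan and Ma (2016) use sum-of-squares relaxations for improper dictionary learning.

**Prediction by minimization.** Henrion et al. (2023) fit a scalar function as the minimizer of a polynomial, using univariate sums of squares. Our predictor is a multivariate relaxation of theirs. We train it with the structured hinge loss under relaxed inference (Finley and Joachims, 2008). The new steps are the linear decoder of Lemma 3 and the energy of Lemma 5, whose errors do not grow with the width.

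## 3 Problem and Definitions

We write $\|\cdot\|$ for the Euclidean norm. The threshold $\phi_\theta(t)$ equals $t$ if $|t|\ge\theta$ and $0$ otherwise. It acts entrywise on vectors and matrices.

**Definition 1 (Network).** The neurons $[m]$ are split into layers $I_1,\dots,I_L$. On input $x\in\mathbb R^d$, put $y^0=0$ and, for $i\in I_l$,
$$u_i=\langle w_i,x\rangle+\langle v_i,y^{l-1}\rangle,\qquad h_i=\max(u_i,0),\qquad y^l=y^{l-1}+\sum_{i\in I_l}h_ia_i .$$
The output is $f(x)=y^L=Ah\in\mathbb R^n$, where $A$ has columns $a_i$.

A constant coordinate of $x$ supplies biases. A stack of MLP blocks acting on the residual stream $x+y^l$ is the case $v_i=w_i$.

**Definition 2 ($(r,\mu,R)$-conditions).** Let $r,R\ge1$ and $\mu\in(0,1)$. A network and an input distribution satisfy the conditions if:

1. $\|a_i\|=1$ and $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$;
2. $\|h\|_1\le r$ and $\max_i|u_i|\le r$ almost surely;
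3. $\|v_i\|\le r$, $\|w_i\|\le R$, and $\|x\|\le R$ almost surely.

As in Li and Liang (2017), sparsity is measured in $\ell_1$. The learner knows $m,r,\mu,R$ and receives i.i.d. examples $(x,y)$ with $y=f(x)$. It returns an efficiently computable predictor $\hat f$, which need not be a network. Its error is
$$\mathrm{err}(\hat f)=\big(\mathbb E\|\hat f(x)-f(x)\|^2\big)^{1/2},$$
where the expectation covers the training data and a fresh $x$. Running times count arithmetic operations.

## 4 Algorithm

The algorithm divides all labels by $r$ and multiplies its predictions by $r$. This amounts to dividing each $w_i$ by $r$. In this section and in Sections A.1–A.4 we may therefore assume
$$\|h\|_1\le1,\qquad |u_i|\le1,\qquad \|y\|\le1,\qquad \|v_i\|\le r .$$
Set $\xi=9\mu^{1/8}$, and output $\hat f=0$ if $\xi\ge1$. Otherwise let
$$C=\frac{32}{\xi},\quad s=\lceil64(\xi^{-4}-1)\rceil,\quad N=\Big\lceil\frac{16ms}{\xi^4}\Big\rceil,\quad \beta_j=\Big(1+\frac j{64}\Big)^{-1/4},\quad \alpha_j=\frac{\beta_j^3}{8}.$$

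**The code.** The algorithm builds a matrix $U=[U_1,\dots,U_s]$ with $M=sN$ unit columns. The code $c(y)\in\mathbb R^M$ starts at $c=0$. Stage $j$ uses only $U_1,\dots,U_j$ and has two steps.

1. If some column $g$ of $U_j$ has $\langle g,y-Uc\rangle\ge\alpha_j$, add $\alpha_j$ to the coordinate of the first such column.
2. Multiply $c$ by a number $t\in[0,1]$ that minimizes $\|y-tUc\|$.

**The relaxation.** Let
$$\mathcal K=\Big\{c:\ c_j\ge0\text{ for all }j,\quad C-\textstyle\sum_jc_j\ge0,\quad 1-\|Uc\|^2\ge0\Big\}.$$
A *certificate of degree $k$* is a sum of terms $gp^2$ of degree at most $k$. Here $p$ is a polynomial in $c$, and $g$ is a possibly empty product of the polynomials defining $\mathcal K$. We write $p\preceq q$ if $q-p$ is a certificate of degree 8.

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most 8 that is non-negative on these certificates and has $\tilde{\mathbb E}1=1$. Evaluation at a point of $\mathcal K$ is an example. Optimizing over pseudo-expectations is a semidefinite program of size $\mathrm{poly}(M)$.

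**The loss.** An *energy* is a polynomial $J(x,c)$ of degree at most 2 in $x$ and 6 in $c$. Let $\mathcal J$ be the set of energies whose coefficient vector has norm at most $B=10mdR^2M^6/\xi^3$. Define
$$\mathcal L(J;x,y)=\max_{\tilde{\mathbb E}}\Big\{J(x,c(y))-\tilde{\mathbb E}J(x,c)+\tfrac12\tilde{\mathbb E}\|Uc-y\|^2\Big\}.$$
Put $G=(d+1)(M+1)^3R^2C^6$ and $T=\lceil(BG/\xi)^2\rceil$.

> **Algorithm 1: Thresholded Encoding and Descent (TED)**
>
> 1. For $j=1,\dots,s$: draw $N$ fresh labels and run stages $1,\dots,j-1$ on them. Let the columns of $U_j$ be their normalized residuals $y-Uc$, using a fixed unit vector for a zero residual.
> 2. Set $J_1=0$. For $t=1,\dots,T$: draw a fresh example $(x,y)$, take a subgradient step of size $B/(G\sqrt T)$ on $\mathcal L(\cdot\,;x,y)$ from $J_t$, and project onto $\mathcal J$ to get $J_{t+1}$.
> 3. Let $\bar J=\frac1T\sum_{t\le T}J_t$. Output $\hat f(x)=U\,\tilde{\mathbb E}_x[c]$, where $\tilde{\mathbb E}_x$ minimizes $\tilde{\mathbb E}\bar J(x,c)$.

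## 5 Result for a Simplified Case

We begin with a single block, $f(x)=A\,\mathrm{ReLU}(Wx)$.

**Theorem 1 (Main, one hidden layer).** There is an absolute constant $K$ with the following property. Let $L=1$ and $\epsilon\in(0,1)$, and suppose the $(r,\mu,R)$-conditions hold with $\mu=(\epsilon/2r)^K$. Then TED runs in time $\mathrm{poly}(m,n,d,R,r,1/\epsilon)$ and has $\mathrm{err}(\hat f)\le\epsilon$.

The required coherence does not depend on the width or on the input dimension.

### 5.1 Intuition

Suppose that $h$ were a linear function of a known code $c$. The relation $h_i=\max(u_i,0)$ can be expressed approximately by saying that $h_i$ minimizes a fixed polynomial $P(\cdot,u_i)$. Summing over the neurons gives a low-degree energy in $(x,c)$. Its coefficients absorb all unknown matrices, and fitting them is a convex problem.

The label itself is a poor code. Each entry of $A^\top y$ is within $\mu r$ of $h_i$, but the energy adds up the errors of all $m$ neurons. Thresholding $A^\top y$ would erase these errors. It would also make the decoder non-linear.

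We therefore threshold a *matrix*. Write $y\approx Uc$ with $\|c\|_1$ small, and use the decoder $\Gamma=\phi_\theta(A^\top U)$. The discarded entries move each coordinate by at most $\theta\|c\|_1$. The remaining entries are few, so the errors no longer spread over all neurons. The algorithm never computes $\Gamma$. It only needs $\Gamma$ to exist.

### 5.2 Proof Sketch

The first step concerns the labels alone.

**Lemma (Decoding, informal).** For most examples, $\|Uc(y)-y\|\le\xi$ and $\|\Gamma c(y)-h\|_4=O(\xi)$.

The error is controlled in $\ell_4$, so the energy of an inactive neuron must be very flat at zero. We use
$$P(z,u)=z^4\big(1-\Lambda u+2\Lambda\tau^{-2}(z-u)^2\big),$$
with $\Lambda$ large and $\tau$ small. The last term forces $z\approx0$ or $z\approx u$, and the middle term chooses between them by the sign of $u$.

**Lemma (Energy, informal).** Up to a small additive error, the energy $\|Uc\|^2+\sum_iP((\Gamma c)_i,u_i)$ exceeds its value at $c(y)$ by at least $\|Uc-y\|^2$. This inequality has a certificate of degree 8.

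Some energy thus has small loss. Gradient descent finds one that does nearly as well, and the loss bounds the prediction error.

## 6 More General Results

### 6.1 Result for General Depth

**Theorem 2 (Main).** Under the $(r,\mu,R)$-conditions, TED runs in time $\mathrm{poly}(m,n,d,R,1/\mu)$ and has
$$\mathrm{err}(\hat f)=O\big(r^2\mu^{\gamma_L}\big),\qquad \gamma_L=200^{-L}/32 .$$
The polynomial and the hidden constant do not depend on $L$.

The proof thresholds the connections between layers as well, with a different threshold for each layer. This limits how many earlier errors can reach any one neuron.

### 6.2 A Lower Bound of the Same Form

**Theorem 3 (Lower bound).** Assume that the cryptosystem of Regev (2009) is secure, as it is under Learning with Errors. Fix $L\ge1$ and $\mu\in(0,1)$. No algorithm running in time $\mathrm{poly}(m,n,d,R)$ achieves
$$\mathrm{err}(\hat f)\le\tfrac18\,\mu^{2^{-L}}$$
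for all depth-$L$ networks and distributions satisfying the $(L,\mu,R)$-conditions.

The best exponent of $\mu$ thus lies between $200^{-L}/32$ and $2^{-L}$. We have not optimized the constant 200, and we make no claim that TED is practical.

### 6.3 Result for Integer Activations

The error floor disappears when the activations are quantized. For $L=1$, this covers integer hidden weights on Boolean inputs.

**Theorem 4 (Integer activations).** Suppose the $(r,\mu,R)$-conditions hold, $h\in\mathbb Z^m$ almost surely, and $\mu r^2<1/2$. For fixed $L$ and every $\epsilon\in(0,1)$, error $\epsilon$ can be reached in time $\mathrm{poly}(m,n,d,R,r,1/\epsilon)$.

The networks in Theorem 3 have at least $1/\mu$ small non-zero activations. We do not know whether the floor can be removed for real-valued activations with much smaller support.

### 6.4 Robustness to Noise

**Theorem 5 (Noise).** Theorem 2 remains true for i.i.d. examples with $y=f(x)+\zeta$, where $\|\zeta\|\le r\mu^{1/8}$ and $\zeta$ may depend on $x$. The only change is that labels are first projected onto the ball of radius $r$.

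## A Complete Proofs

**Organization.** Section A.1 analyzes the code, and Section A.2 the gradient steps. Section A.3 proves Theorems 1, 2 and 5, using an energy constructed in Section A.4. Sections A.5 and A.6 prove Theorems 4 and 3.

In Sections A.1–A.4 we use the normalization of Section 4 and allow noise from the start. Projection onto the unit ball cannot increase the noise, so
$$y=Ah+\zeta,\qquad \|y\|\le1,\qquad \|\zeta\|\le\xi/9 .$$
Put $\theta=\xi^2/(4C^2)=\xi^4/2^{12}$. Since $9^8>2^{25}$, we have $\theta^2\ge2\mu$.

We use three standard facts about certificates.

- Certificates can be added and multiplied. Their degrees add under multiplication.
- An affine function that is non-negative on the simplex $\{c\ge0,\ \sum_jc_j\le C\}$ is a certificate of degree 1, as barycentric coordinates show.
- Non-negative univariate polynomials are sums of squares. So is the gap in the squared Cauchy–Schwarz inequality.

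### A.1 Decoding

**Lemma 1 (Few large correlations).** Let $v\in\mathbb R^n$, and let $\omega>0$ satisfy $\omega^2\ge2\mu$. Then $b=\phi_{\omega\|v\|}(A^\top v)$ has at most $2/\omega^2$ non-zero entries, and $\|b\|^2\le2\|v\|^2$.

*Proof.* We may assume $\|v\|=1$. Let $S$ be the support of $b$. Gershgorin's theorem gives
$$|S|\,\omega^2\le\|b\|^2\le\|A_S\|_{\rm op}^2\le1+\mu|S|\le1+|S|\,\omega^2/2 .$$
Both claims follow. ∎

**Lemma 2 (Encoding).** We always have $c(y)\in\mathcal K$. With probability at least $1-\xi^2$ over $U$ and a fresh example, $\|Uc(y)-y\|\le\xi$.

*Proof.* The code is non-negative, and its entries sum to at most
$$\sum_{j\le s}\alpha_j\le\frac18\int_0^s(1+t/64)^{-3/4}\,dt=32\big((1+s/64)^{1/4}-1\big)\le C.$$
Let $\rho=y-Uc$. Neither step of a stage increases $\|\rho\|$. Initially and after each rescaling, $\langle\rho,Uc\rangle\ge0$. Hence $\|Uc\|\le\|y\|\le1$, so $c(y)\in\mathcal K$. It also follows that $\langle\rho,y\rangle\ge\|\rho\|^2$.

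Note that $\xi^2/2\le\beta_s^2\le\xi^2$. Fix a stage $j$ and condition on $U_1,\dots,U_{j-1}$. The fresh residual and the $N$ residuals defining $U_j$ are then i.i.d. Call one of these $N+1$ residuals *isolated* if its norm exceeds $\beta_j$ and its direction $\hat\rho$ has inner product below $\beta_j^2/8$ with each of the other $N$ directions.

An isolated residual satisfies $\langle\hat\rho,Ah\rangle\ge\|\rho\|-\|\zeta\|\ge\beta_j/2$. Since $h\ge0$ and $\|h\|_1\le1$, some $i$ has $\langle\hat\rho,a_i\rangle\ge\beta_j/2$. If $k$ isolated residuals share the same $i$, then
$$k^2\beta_j^2/4\le\Big\|\sum\hat\rho\Big\|^2\le k+k^2\beta_j^2/8,$$
so $k\le8/\beta_j^2\le16/\xi^2$. By symmetry, the fresh residual is isolated with probability at most $16m/(\xi^2N)\le\xi^2/s$.

Suppose it is isolated at no stage. We show by induction that $\|\rho\|\le\beta_j$ after stage $j$, starting from $\beta_0=1$. If this already holds before stage $j$, there is nothing to prove. Otherwise some column $g$ has $\langle g,\rho\rangle\ge\beta_j^3/8=\alpha_j$, and the stage lowers $\|\rho\|^2$ by at least $\alpha_j^2$. This suffices, because
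$$\beta_{j-1}^2-\beta_j^2\le\beta_{j-1}^6/128\le\beta_j^6/64=\alpha_j^2 .\qquad∎$$

**Lemma 3 (Decoding).** Let $\Gamma=\phi_\theta(A^\top U)$, $z=\Gamma c$ and $\psi=A^\top Uc$.

1. For each $i$, $\pm(z_i-\psi_i)\preceq\theta C$, with certificates of degree 1.
2. $\sum_iz_i^4\preceq6$, with a certificate of degree 4.
3. If $c\in\mathcal K$ and $\|Uc-Ah\|\le2\xi$, then $\|z-h\|_4\le4\xi$.

*Proof.* Part 1 holds because the entries of $\Gamma-A^\top U$ are at most $\theta$ in absolute value.

For part 2, Lemma 1 shows that each column of $\Gamma$ has squared norm at most 2. Therefore $\sum_iz_i^2\preceq2(\sum_jc_j)^2\preceq2C^2$ in degree 2. Part 1 gives $z_i^2\preceq2\psi_i^2+2\theta^2C^2$ in degree 2. Put $Z=\sum_iz_i^4$ and $X=\sum_iz_i^2a_ia_i^\top$. Multiplying by $z_i^2$ and summing gives
$$Z\preceq2\langle X,(Uc)(Uc)^\top\rangle+4\theta^2C^4\preceq\tfrac12\|X\|_F^2+2\|Uc\|^4+4\theta^2C^4 .$$
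Moreover, $\|Uc\|^4\preceq1$ and
$$\|X\|_F^2=\sum_{i,j}z_i^2z_j^2\langle a_i,a_j\rangle^2\preceq Z+4\mu^2C^4 .$$
Since $\mu\le\theta$ and $\theta C^2=\xi^2/4$, we obtain $Z/2\preceq2+6\theta^2C^4\le3$.

For part 3, let $v=Uc-Ah$ and $p=\phi_{\theta\|v\|}(A^\top v)$. Lemma 1 gives $\|p\|\le3\xi$. The vector
$$z-h-p=(z-\psi)+(A^\top v-p)+(A^\top A-I)h$$
has $\ell_\infty$ norm at most $\theta C+2\theta\xi+\mu\le2\theta C$. Its $\ell_2$ norm is at most $\|z\|+\|h\|+\|p\|\le2C$. Its $\ell_4$ norm is therefore at most $\sqrt{2\theta C\cdot2C}=\xi$. Adding $p$ back proves the claim. ∎

### A.2 Update

**Lemma 4 (Update).** Condition on $U$. For every $J^*\in\mathcal J$,
$$\mathbb E\|\hat f(x)-y\|^2\le2\,\mathbb E\,\mathcal L(J^*;x,y)+6\xi .$$
This holds even if each semidefinite program returns a feasible point that is only $\xi$-optimal.

*Proof.* The loss is a maximum of affine functions of $J$, so it is convex. Every pseudo-expectation assigns a value in $[0,C^k]$ to each monomial of degree $k$. The gradients of these affine functions therefore have entries of size at most $R^2C^6$, and norm at most $G$.

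Online gradient descent started at the center of a ball of radius $B$, with gradients of norm at most $G$, has regret at most $BG\sqrt T$ (Zinkevich, 2003). The examples are fresh, so averaging and convexity give
$$\mathbb E\,\mathcal L(\bar J;x,y)\le\mathbb E\,\mathcal L(J^*;x,y)+2\xi .$$
One $\xi$ here pays for the inexact maximization.

Evaluation at $c(y)$ is a pseudo-expectation, so $\bar J(x,c(y))\ge\tilde{\mathbb E}_x\bar J(x,c)-\xi$. Substituting $\tilde{\mathbb E}_x$ into the definition of the loss yields
$$\mathcal L(\bar J;x,y)\ge\tfrac12\tilde{\mathbb E}_x\|Uc-y\|^2-\xi\ge\tfrac12\|\hat f(x)-y\|^2-\xi .\qquad∎$$

The next lemma supplies the comparator $J^*$. It is proved in Section A.4.

**Lemma 5 (Energy).** Put $\delta=\xi^{200^{-L}}$. There is an absolute constant $\delta_*>0$ such that the following holds whenever $\delta\le\delta_*/r$. For every $U$ there are an energy $J^*\in\mathcal J$ and a function $J_0(x)$ such that, for almost every $x$:

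1. $J^*(x,c)-J_0(x)\succeq\|Uc-f(x)\|^2-17\sqrt\delta$;
2. $J^*(x,c)-J_0(x)\le3\sqrt\delta$ if $c\in\mathcal K$ and $\|Uc-f(x)\|\le2\xi$;
3. $J^*(x,c)-J_0(x)\le1/\xi$ for all $c\in\mathcal K$.

### A.3 Proof of the Main Theorems

*Proof of Theorems 2 and 5.* The numbers $M,B,G,T$ are polynomial in $m,d,R,1/\mu$. The set of pseudo-expectations is bounded. It contains the moments of every distribution on the simplex $\{c\ge0,\ \sum_jc_j\le1\}\subseteq\mathcal K$, and hence a ball of radius $2^{-\mathrm{poly}(M)}$. The ellipsoid method thus finds feasible $\xi$-optimal points in polynomial time.

The error bound is trivial if $\xi\ge1$. Suppose next that $\delta\le\delta_*/r$. We have $\frac12\|Uc-y\|^2\preceq\|Uc-f(x)\|^2+\|\zeta\|^2$, so Lemma 5(1) gives
$$\mathcal L(J^*;x,y)\le J^*(x,c(y))-J_0(x)+17\sqrt\delta+\xi^2 .$$
By Lemma 2, Lemma 5(2) applies to $c(y)$ except with probability $\xi^2$. On the exceptional event we use Lemma 5(3). Since $\xi\le\delta^{200}$,
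$$\mathbb E\,\mathcal L(J^*;x,y)\le20\sqrt\delta+\xi+\xi^2\le21\sqrt\delta .$$
Lemma 4 and the bound on $\zeta$ now give $\mathbb E\|\hat f(x)-f(x)\|^2\le100\sqrt\delta$. In the original scale, $\mathrm{err}(\hat f)\le10r\delta^{1/4}$.

If instead $\delta>\delta_*/r$, we use that $f$ and $\hat f$ have norm at most $r$ in the original scale. Then $\mathrm{err}(\hat f)\le2r\le2r(r\delta/\delta_*)^{1/4}$. In both cases the theorems follow from $\delta^{1/4}\le2\mu^{\gamma_L}$. ∎

*Proof of Theorem 1.* Theorem 2 bounds the error by $O(r^2(\epsilon/2r)^{K\gamma_1})$. This is at most $\epsilon$ once $K$ is large enough. ∎

### A.4 Energy Lemmas

Throughout this section, $\delta_*$ is a sufficiently small absolute constant. For $0<\delta\le\delta_*$, set $\Lambda=48/\delta^3$ and $\tau=\delta^4/256$, and define
$$Q_\delta(z,u)=1-\Lambda u+2\Lambda\tau^{-2}(z-u)^2,\qquad P_\delta(z,u)=z^4Q_\delta(z,u).$$
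The coefficients of $Q_\delta$ are $O(\delta^{-11})$.

**Lemma 6 (One neuron).** Fix $u\in[-1,1]$ and $\lambda\in[0,2]$. Put $h=\max(u,0)$ and $e=z-h$.

1. The following polynomial in $(z,\Delta)$ is a sum of squares of degree 8:
$$P_\delta(z,u+\Delta)-P_\delta(h,u)-\big(\tfrac14e^4-\lambda he-7\delta h-\delta^{-48}z^4\Delta^4\big).$$
2. If $|e|,|\Delta|\le1$, then $P_\delta(z,u+\Delta)-P_\delta(h,u)\le\delta^{-12}(e^4+h|e|+h|\Delta|)$.

*Proof.* Note that $P_\delta(h,u)=h^4-\Lambda h^5$. Let $F(z)=z^4((z-u)^2/\tau^2-u)$. We claim that for all real $z$,
$$\Lambda(F(z)+h^5)\ge6h(|e|-\delta).\tag{1}$$
There are three cases.

- If $u\le0$, then $h=0$ and $F\ge0$.
- If $u>0$ and $|e|\le2\tau$, then $F\ge-u(u+2\tau)^4\ge-u^5-30\tau u$. The claim follows from $(30\Lambda+12)\tau\le6\delta$.
- If $u>0$ and $|e|>2\tau$, then $e^2/\tau^2-u\ge u$. Hence $F+u^5\ge u(z^4+u^4)\ge ue^4/8$. The claim follows from $e^4/\delta^3\ge|e|-\delta$.

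We also have $z^4-h^4\ge4h^3e+e^4/3$ and $\delta z^4/96\le\delta h+e^4/12$. Together with (1), these give
$$z^4+\Lambda F(z)-\tfrac{\delta}{96}z^4-P_\delta(h,u)-\tfrac14e^4+\lambda he+7\delta h\ge0 .\tag{2}$$

Next let $H=3\Lambda/\tau^2=O(\delta^{-11})$ and $\kappa=\delta/96$. Splitting at $|\Delta|=\kappa/H$ shows that $H\max(|\Delta|,\Delta^2)\le\kappa+H^4\Delta^4/\kappa^3$. Since $H^4/\kappa^3=O(\delta^{-47})$,
$$\tfrac\delta{96}+\delta^{-48}\Delta^4-\Lambda(\Delta+2\Delta^2/\tau^2)\ge0 .\tag{3}$$
The left sides of (2) and (3) are univariate, so they are sums of squares. Direct expansion gives
$$P_\delta(z,u+\Delta)=z^4+\Lambda F(z)-\Lambda z^4(\Delta+2\Delta^2/\tau^2)+\Lambda\tau^{-2}z^4(z-u-2\Delta)^2 .$$
The polynomial in part 1 is therefore the sum of the left side of (2), $z^4$ times the left side of (3), and the last term above.

For part 2, write the difference as
$$(z^4-h^4)\,Q_\delta(z,u+\Delta)+h^4\big(Q_\delta(z,u+\Delta)-Q_\delta(h,u)\big).$$
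On $[-2,2]^2$, both $Q_\delta$ and its gradient are $O(\delta^{-11})$. Also $|z^4-h^4|\le e^4+14h|e|$, and the bound follows. ∎

*Proof of Lemma 5.* For $l=1,\dots,L$, define
$$\delta_l=\xi^{200^{-l}},\qquad\omega_l=\delta_l^{14},\qquad W_l=\delta_l^{-1/2}.$$
Then $\delta_L=\delta$, $\delta_l=\delta_{l+1}^{200}$ and $\xi=\delta_1^{200}$. In particular, $r\delta_l\le\delta_*$, $\omega_l\ge\theta$ and $\sum_l\sqrt{\delta_l}\le2\sqrt\delta$.

*Construction.* For $i\in I_l$, let $b_i$ be the vector $\phi_{\omega_l\|v_i\|}(A^\top v_i)$ with all entries outside $I_1\cup\dots\cup I_{l-1}$ set to zero. By Lemma 1, it has at most $2/\omega_l^2$ non-zero entries, $\|b_i\|^2\le2r^2$ and $\|b_i\|_1\le2r/\omega_l$. With $z=\Gamma c$ and $\bar u_i=\langle w_i,x\rangle+\langle b_i,z\rangle$, set
$$J^*(x,c)=\|Uc\|^2+\sum_lW_l\sum_{i\in I_l}P_{\delta_l}(z_i,\bar u_i),$$
$$J_0(x)=\|f(x)\|^2+\sum_lW_l\sum_{i\in I_l}P_{\delta_l}(h_i,u_i).$$

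The polynomial $J^*$ has the required degrees. The sum of absolute coefficients is submultiplicative. It is at most $M$ for $z_i$, at most $\sqrt dR+M/\xi$ for $\bar u_i$, and at most $1/\xi$ for $W_lQ_{\delta_l}$. For $J^*$ it is therefore at most $M^2+mM^4(\sqrt dR+2M/\xi)^2/\xi\le B$. Thus $J^*\in\mathcal J$.

Now fix $x$, and put $e=z-h$ and $\Delta_i=\bar u_i-u_i$. The difference $\Delta_i-\langle b_i,e\rangle$ does not depend on $c$. It comes only from the entries removed by the threshold, so
$$|\Delta_i-\langle b_i,e\rangle|\le r\omega_l\|h\|_1\le r\omega_l\qquad(i\in I_l).\tag{4}$$

*Part 1.* Let $V_l=\sum_{i\in I_l}e_i^4$ and $V_{<l}=\sum_{k<l}V_k$. Two applications of Cauchy–Schwarz on the support of $b_i$ give $\langle b_i,e\rangle^4\preceq8r^4\omega_l^{-2}V_{<l}$. With (4), we get the degree-4 inequality
$$\Delta_i^4\preceq8r^4\omega_l^4+64r^4\omega_l^{-2}V_{<l}.$$
Multiply by $z_i^4$, sum over $I_l$, and apply Lemma 3(2). This gives, in degree 8,
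$$\delta_l^{-48}\sum_{i\in I_l}z_i^4\Delta_i^4\preceq48r^4\delta_l^8+384r^4\delta_l^{-76}V_{<l}\preceq\delta_l+\delta_l^{-81}V_{<l}.$$
Lemma 6(1) with $\lambda=2/W_l$ now shows that
$$W_l\sum_{i\in I_l}\big(P_{\delta_l}(z_i,\bar u_i)-P_{\delta_l}(h_i,u_i)\big)\succeq\frac{W_l}4V_l-\delta_l^{-82}V_{<l}-2\sum_{i\in I_l}h_ie_i-8\sqrt{\delta_l}.\tag{5}$$
Sum (5) over $l$. The coefficient of $V_L$ is positive. For $k<L$, the coefficient of $V_k$ is
$$\tfrac14W_k-\sum_{l>k}\delta_l^{-82}\ge\tfrac14\delta_{k+1}^{-100}-2\delta_{k+1}^{-82}\ge0 .$$
The sum is therefore $\succeq-2\langle h,e\rangle-16\sqrt\delta$.

For the remaining term of $J^*$, use Lemma 3(1) and $(A^\top f)_i\le h_i+\mu$:
$$\|Uc\|^2-\|f\|^2=\|Uc-f\|^2+2\langle h,\psi-A^\top f\rangle\succeq\|Uc-f\|^2+2\langle h,e\rangle-2(\theta C+\mu).$$
The terms in $\langle h,e\rangle$ cancel, and $2(\theta C+\mu)\le\xi\le\sqrt\delta$. This proves part 1.

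*Part 2.* Lemma 3(3) gives $\|e\|_4\le4\xi$. By (4), $|\Delta_i|\le r\omega_l+8r\xi/\omega_l\le2r\omega_l\le1$. By Lemma 6(2), layer $l$ contributes at most
$$W_l\,\delta_l^{-12}\,(256\xi^4+4\xi+2r\delta_l^{14})\le3r\delta_l^{3/2}\le\sqrt{\delta_l}$$
to $J^*-J_0$. Also $\|Uc\|^2-\|f\|^2\le4\xi\le\sqrt\delta$. The total is at most $3\sqrt\delta$.

*Part 3.* On $\mathcal K$ we have $\sum_iz_i^4\le6$, so $|z_i|\le2$ and $|e_i|\le3$. By (4), $|\bar u_i|\le8r/\omega_l\le\delta_l^{-15}$. Hence $|Q_{\delta_l}(z_i,\bar u_i)|=O(\delta_l^{-41})$. Using $\sum_iz_i^4\le6$ again gives $J^*=O(\delta_1^{-42})$. Since $\|h\|_1\le1$, we also have $-J_0\le48\delta_1^{-4}$. The sum is less than $\delta_1^{-200}=1/\xi$. ∎

### A.5 Integer Activations

*Proof of Theorem 4.* Any two examples satisfy $|\langle y,y'\rangle-\langle h,h'\rangle|\le\mu r^2<1/2$. Rounding therefore reveals $\langle h,h'\rangle$ exactly.

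Draw $N_0$ examples, and let $V$ be the span of their activation vectors. From their Gram matrix, express an orthonormal basis $o_1,\dots,o_k$ of $V$ as linear combinations of these vectors. We can then compute each $Ao_j$. For any later example we can also compute each $\langle o_j,h\rangle$.

For the analysis, complete $o_1,\dots,o_k$ to the rows of an orthogonal matrix $O$. The function $f^\circ=Oh$ is a network whose value vectors are the columns of $O$, with $v_i^\circ=OA^\top v_i$. Since $\|A\|_{\rm op}\le\sqrt m$, it satisfies the $(r\sqrt m,\mu',R)$-conditions for every $\mu'>0$. Its label is computable whenever $h\in V$, because the last $m-k$ coordinates then vanish.

Choose $1/\mu'=(2rm/\epsilon)^{O_L(1)}$ so that Theorem 2 learns $f^\circ$ to error $\epsilon/(2\sqrt m)$. This takes some number $T'$ of examples, independent of $N_0$. Map a prediction $p$ to $\sum_{j\le k}p_jAo_j$, and project onto the ball of radius $r$. When $h\in V$, this multiplies the error by at most $\sqrt m$.

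Among $N_0+1$ vectors in $\mathbb R^m$, at most $m$ lie outside the span of the others. So a fresh $h$ lies outside $V$ with probability at most $m/(N_0+1)$. A union bound over the $T'$ examples and the test point gives
$$\mathrm{err}(\hat f)^2\le\frac{\epsilon^2}4+\frac{4r^2m(T'+1)}{N_0+1}.$$
Take $N_0=\lceil8r^2m(T'+1)/\epsilon^2\rceil$. ∎

### A.6 Lower Bound

We use the following properties of Regev's cryptosystem, with security parameter $\kappa$ and modulus $q=\mathrm{poly}(\kappa)$.

- The secret key is $\mathbf s\in\mathbb Z_q^\kappa$, and a bit is encrypted with the public key as $(\mathbf t,t_0)\in\mathbb Z_q^{\kappa+1}$.
- Decryption is a fixed function of $t_0-\langle\mathbf t,\mathbf s\rangle\bmod q$. It errs with negligible probability.
- Security implies that no polynomial-time algorithm, given the public key and an encryption of a uniform bit, guesses that bit with probability $2/3$.

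The reduction from decryption follows Klivans and Sherstov (2006). The quadratic indicator in the first layer is the one used by Awasthi et al. (2024). We add the cancelling value vectors and the amplifying layers.

*Proof of Theorem 3.* Represent residues by $0,\dots,q-1$. The integer $p=t_0-\langle\mathbf t,\mathbf s\rangle$ lies in $[-P,P]$, where $P=\kappa q^2$. Let $\sigma(p)\in\{0,1\}$ be the decrypted bit. The input $x$ lists all monomials of degree at most 2 in the ciphertext of a uniform bit.

*The first layer hides the computation.* Let $N_1=\lceil\max(4P^2,1+1/\mu)\rceil$. For each integer $k\in[-P,P]$, create a group of $N_1$ neurons with pre-activation
$$(1-(p-k)^2)/N_1\in[-1,1].$$
This is linear in $x$. Let $g_{k,1},\dots,g_{k,N_1}$ be the unit vertices of a centered regular simplex, placed in coordinates reserved for group $k$. Let $e_1$ be a further coordinate vector. The value vectors are
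$$a_{k,j}=\sqrt{1-\mu\sigma(k)}\;g_{k,j}+\sqrt\mu\,\sigma(k)\,e_1 .$$
They have unit norm. Their inner products lie in $[-\mu,\mu]$, because distinct simplex vertices have inner product $-1/(N_1-1)\ge-\mu$. Only the group $k=p$ fires, and its simplex vectors cancel. Hence $y^1=\nu_1\sigma(p)e_1$, where $\nu_1=\sqrt\mu$.

*Later layers amplify the bit.* Layer $l\ge2$ has $N_l=\lfloor1/\nu_{l-1}\rfloor$ neurons, each with $w_i=0$ and $v_i=e_{l-1}$. Their value vectors are new coordinate vectors, and $e_l$ denotes their normalized sum. Each neuron has activation $\nu_{l-1}\sigma(p)$. The layer therefore adds $\nu_l\sigma(p)e_l$, where
$$\nu_l=\nu_{l-1}\sqrt{N_l}\in\big[\sqrt{\nu_{l-1}/2},\,1\big].$$
Thus $2\nu_l\ge\sqrt{2\nu_{l-1}}$, which gives $\nu_L\ge\frac12\mu^{2^{-L}}$. Each layer has total activation at most 1. The $(L,\mu,R)$-conditions therefore hold, with $m,n,d,R=\mathrm{poly}(\kappa)$.

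*The reduction.* The label is $f(x)=\sigma(p)\sum_l\nu_le_l$. By encrypting random bits, anyone with the public key can generate training examples, up to negligible statistical error. Suppose a learner achieves $\mathrm{err}(\hat f)\le\frac18\mu^{2^{-L}}\le\nu_L/4$. Given a challenge ciphertext, guess 1 exactly when $\langle e_L,\hat f(x)\rangle\ge\nu_L/2$. By Markov's inequality, the guess differs from $\sigma(p)$ with probability at most $1/4$. This contradicts the security of the cryptosystem. ∎
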